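# On the optimal input-gradient bound for Bayesian deep nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds that use the average input gradient of a Bayesian deep net pair it with a KL-divergence, which can be as large as the sample size. We show that the gradient suffices on its own, and we determine what it guarantees. Let $G$ be the expected squared input gradient of the loss at the $m$ training points. For any architecture and prior, the generalization gap of a posterior draw is at most a universal constant times $T_D(m,G)$, a small-set expansion functional of the data distribution $D$. For every input density, with random labels, a Bayesian last layer attains this bound. For Gaussian classes in $\mathbb R^d$ we obtain the rate $\sqrt{G\log d/\log m}$, so polynomially many samples suffice. On a $\kappa$-dimensional manifold, the exact threshold for overfitting is $G\asymp m^{2/\kappa}$. These results do not follow from bounding a KL-divergence: we exhibit posteriors with bounded $G$ whose divergence from every prior is at least $m$.

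## 1 Introduction

A Bayesian deep net may have enough parameters to memorize its training set, so its size says little about its generalization. Adi et al. (2020) proposed to measure its complexity by the average squared gradient of the loss with respect to the input. They were responding to a question of Bartlett et al. (2017) about replacing worst-case Lipschitz constants by averages. Their PAC-Bayesian bound assumes Gaussian classes and retains the KL-divergence between the posterior and the prior. It therefore leaves open whether the gradient-norm controls generalization by itself.

For point estimates it does not. A network made of narrow plateaus around the training points fits random labels with zero gradient at those points. In high dimension, an interpolator can even have an exponentially small population gradient-norm (Bubeck & Sellke, 2021).

We prove that the answer for Bayesian posteriors is positive, and we find the optimal bound. For every input density, with random binary labels,

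$$\sup_{\text{architectures and priors with }G\le v}\ \mathbb E[\text{test error}-\text{training error}]\ \asymp\ T_D(m,v),$$

with universal constants. The upper bound holds for arbitrary labels and any number of classes. It contains no KL-divergence, parameter count, weight norm or margin, and it needs no log-Sobolev inequality for the data. At a fixed gradient-norm, it tends to zero with $m$ whenever the class densities are continuous.

The proof studies the conditional density of one training point given the learned weights. The gradient-norm makes this density smooth. The density is also a conditional average of the empirical distribution, so it is close to the data density along every fixed direction. Together these properties limit how much the weights can distinguish a training point from a test point.

## 2 Related work

The closest work is that of Adi et al. (2020) and its sequel by Gat et al. (2022). They use log-Sobolev inequalities to bound the moment generating function in a PAC-Bayesian inequality by input gradients. Casado et al. (2024) optimize bounds of this type, and Wei & Ma (2019) combine Jacobians at the training points with weight norms. In all of these, the gradient accompanies a second measure of complexity. The law of robustness of Bubeck & Sellke (2021) likewise pairs the Lipschitz constant with the number of parameters.

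Gibbs posteriors have stability and temperature bounds that do not depend on the model size (Kuzborskij et al., 2019; Harel et al., 2025). These bounds do not decrease with $m$ at the temperature of Bayes' rule, where overfitting can indeed occur (Grünwald & Langford, 2007). Recent bounds that reach this temperature depend on prior mass or on the partition function (Maurer, 2025; Maurer et al., 2026; Wang & Yang, 2026). Information identities (Aminian et al., 2021) and cross-validation (Watanabe, 2010) express or estimate the gap of a given posterior. Our question is how large a given gradient-norm allows that gap to be.

Bu et al. (2020) bound generalization by the dependence between the weights and a single example. Alabdulmohsin (2015) and Aubinais et al. (2023) show that, on discrete data, symmetry forces this dependence to vanish as the sample grows. We prove a sharp continuous counterpart. Our first step bounds the Fisher information about an example, a quantity used for privacy by Hannun et al. (2021). The second adapts bounded Hellinger tests (Birgé, 2006; Baraud et al., 2017; see Khribch & Alquier, 2026, for a PAC-Bayesian treatment) and the Gaussian perturbations of Catoni & Giulini (2017). Isotropic feature maps and smooth localization are familiar from higher-order Cheeger inequalities (Lee et al., 2014).

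## 3 Background

Examples are pairs $z=(x,y)$ with $y\in\{1,\dots,k\}$. The input $x$ lies in $\mathbb R^d$ or in a compact connected Riemannian manifold without boundary, along which gradients are taken. We assume that $x$ has a density with respect to volume. The training set is $S=(z_1,\dots,z_m)\sim D^m$, with $m\ge2$.

A model consists of a prior $p$ on a standard Borel space and a measurable loss $\ell(w,z)\ge0$. Its posterior at inverse temperature $\beta>0$ is

$$q_S(dw)\propto\exp\Big(-\beta\sum_{i=1}^m\ell(w,z_i)\Big)\,p(dw).$$

Bayes' rule corresponds to $\beta=1$ and the negative log-likelihood (NLL) loss. To justify differentiation, we assume that $\ell(w,\cdot,y)$ is $\Lambda(w)$-Lipschitz with $\mathbb E_p\Lambda^2<\infty$. This holds for every softmax ReLU net with a Gaussian prior. The size of $\Lambda$ does not enter the bounds.

Let $W\sim q_S$. The gradient-norm of the model is

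$$G=\mathbb E\,\frac1m\sum_{i=1}^m\|\nabla_x\ell(W,z_i)\|^2 .$$

For a criterion $f(w,z)$, write $L_D^f(w)=\mathbb E_{z\sim D}f(w,z)$ and $L_S^f(w)=\frac1m\sum_if(w,z_i)$. The symbol $\mathbb E_D$ always refers to a fresh example. The letters $c,C$ denote positive universal constants unless we say otherwise.

We use the PAC-Bayesian principle in the following form.

**Theorem 1** (Donsker–Varadhan; see Boucheron et al., 2013). *Let $\pi$ be a fixed distribution, and let the function $F$ and the distribution $\rho$ be jointly random. Then*

$$\mathbb E\,\mathbb E_{\xi\sim\rho}F(\xi)\le\mathbb E\,KL(\rho\|\pi)+\log\mathbb E\,\mathbb E_{\xi\sim\pi}e^{F(\xi)}.$$

The lower bound uses three further standard facts.

- If $q\propto e^{-V}$ with $\nabla^2V\succeq I$, then $\mathrm{Var}_qF\le\mathbb E_q\|\nabla F\|^2$ (Brascamp & Lieb, 1976).
- If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th, then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$ (Efron–Stein).
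- For $\gamma=N(0,1)$, the Gaussian log-Sobolev and Pinsker inequalities give $\mathrm{TV}(\nu,\gamma)^2\le\frac14\mathbb E_\nu[((\log\frac{d\nu}{d\gamma})')^2]$.

The data distribution enters our results through one functional.

**Definition 1.** The *fragmentation* $T_D(m,v)$ is the supremum of $\mathbb E_D\|\Phi(z)\|$ over maps $\Phi$ into a separable Hilbert space that are Lipschitz in $x$ and satisfy

$$\|\Phi\|\le1,\qquad \mathbb E_D\langle a,\Phi\rangle^2\le\frac{\|a\|^2}m\ \text{ for all }a,\qquad \mathbb E_D\|\nabla_x\Phi\|^2\le v. \tag{1}$$

Here $\|\nabla_x\Phi\|^2$ is the sum of the squared norms of the partial derivatives.

To interpret (1), cut the data into pieces and map the pieces to orthogonal unit vectors, with smooth transitions between them. The second constraint requires each piece to have mass at most $1/m$, and the third charges for the transitions. Fragmentation is a relaxation of this partitioning problem. In terms of the kernel $\langle\Phi(z),\Phi(z')\rangle$, it maximizes a concave function under semidefinite constraints.

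Constant maps and rescaling show that

$$m^{-1/2}\le T_D(m,v)\le1,\qquad T_D(n,v)\le\sqrt{m/n}\;T_D(m,v)\quad(n\le m). \tag{2}$$

## 4 Generalization bounds from the gradient-norm alone

Our main theorem applies to every bounded criterion, including the classification error and any membership test. Only the training loss has to be smooth.

**Theorem 2.** *For every $D$, every model, every $\beta>0$ and every measurable $f$ with values in $[0,1]$,*

$$\mathbb E\,\big|L_D^f(W)-L_S^f(W)\big|\le C\,T_D(m,\beta^2G).$$

*Proof.* We may assume $G<\infty$. Fix a set of indices $I\ni1$ of size $n$, let $J$ be its complement, and put $R=(W,(z_j)_{j\in J})$. By symmetry, the pairs $(R,z_i)$ with $i\in I$ all have the same law. Write $u_R(z)^2$ for its density with respect to $P_R\otimes D$, with $u_R\ge0$.

Regard $U(z)=u_R(z)-1$ as an element of $H=L^2(P_R)$. Since $\|u_R(z)\|_H=1$, we have $\|U(z)\|\le\sqrt2$.

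We argue in four steps. We first bound the gradient of $U$, and then show that low-dimensional subspaces capture little of it. The third step extracts from $U$ a map that satisfies (1). The last step bounds the gap by $\mathbb E_D\|U\|$.

**Step 1: smoothness.** We construct Lipschitz maps $U_\eta$ with $\|U_\eta\|\le\sqrt2$ that converge pointwise to $U$ as $\eta\downarrow0$ and satisfy

$$\|\nabla_xU_\eta(z)\|^2\le\frac{\beta^2}4\,\mathbb E\big[\|\nabla_x\ell(W,z)\|^2\,\big|\,z_1=z\big] \tag{3}$$

for every label and almost every $x$. In particular, $\mathbb E_D\|\nabla_xU_\eta\|^2\le\beta^2G/4$.

For $s=(z_2,\dots,z_m)$, define $a_s(z)\in L^2(p)$ and $A_\eta(z)\in L^2(p\otimes D^{m-1})$ by

$$a_s(z)=e^{-\frac\beta2(\ell(\cdot,z)+\sum_{i\ge2}\ell(\cdot,z_i))},\qquad A_\eta(z)=\frac{a_s(z)}{\max\{\|a_s(z)\|,\eta\}}.$$

Then $A_0(z)^2$ is the density of $(W,s)$ given $z_1=z$. Let $\varrho>0$ be the density of $R$ with respect to $p\otimes D^J$, and set

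$$\mathcal NA=\Big(\varrho^{-1}\int A^2\,dD^{I\setminus\{1\}}\Big)^{1/2}\in H.$$

The map $\mathcal N$ preserves norms, and it is $1$-Lipschitz by the triangle inequality. Also $\mathcal NA_0(z)=u_R(z)$. Put $U_\eta=\mathcal NA_\eta-1$. The norm bound holds because $\mathcal NA_\eta$ is nonnegative with norm at most one, and $U_\eta\to U$ by dominated convergence.

Since $\ell\ge0$, the map $a_s$ is $\frac\beta2\|\Lambda\|_{L^2(p)}$-Lipschitz for every $s$. Hence $U_\eta$ is Lipschitz for $\eta>0$. By the theorems of Rademacher and Fubini, at almost every $z$ the loss is differentiable for $p$-almost every $w$. At such $z$, each partial derivative satisfies $\partial a_s=-\frac\beta2(\partial\ell)\,a_s$ in $L^2(p)$. Thus

$$\|\partial a_s\|^2/\|a_s\|^2=\tfrac{\beta^2}4\,\mathbb E_{q_{(z,s)}}(\partial\ell)^2.$$

The map $a\mapsto a/\max\{\|a\|,\eta\}$ has local Lipschitz constant at most $1/\|a\|$. We integrate over $s$, using that the difference quotients are uniformly bounded, and apply $\mathcal N$. This gives (3).

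**Step 2: an oracle inequality.** Let $A$ be a measurable set of examples and put $\varphi_R=(u_R-1)1_A$. We claim that every $N$-dimensional subspace $\mathcal F\subset L^2(D)$ satisfies

$$\mathbb E\|\varphi_R\|_{L^2(D)}^2\le5\,\mathbb E\,\mathrm{dist}^2(\varphi_R,\mathcal F)+\frac{16N}n. \tag{4}$$

We begin with a scalar inequality. If $t\ge-1$, $a\in\mathbb R$, and $b$ is $a$ clipped to $[-1,1]$, then

$$t(t+2)\,b\ge\tfrac12(t^2+b^2)-\tfrac32(t-a)^2. \tag{5}$$

If $t>1$ and $a\ge1$, then $b=1$ and (5) is immediate. Otherwise $|t-b|\le|t-a|$, and there are three cases.

- For $|t|\le1$, the left side equals $\frac{t+2}2(t^2+b^2-(t-b)^2)$, with $\frac{t+2}2\in[\frac12,\frac32]$.
- For $t>1$ and $b\ge0$, it is at least $tb=\frac12(t^2+b^2-(t-b)^2)$.
- For $t>1$ and $b<0$, it is at least $-(t-b)^2$, while $t^2+b^2\le(t-b)^2$.

This proves (5).

Identify $\mathcal F$ isometrically with $\mathbb R^N$, and let $\Pi$ be the projection onto it. For $\xi\in\mathcal F$, let $b_\xi$ be $\xi$ clipped to $[-1,1]$ and multiplied by $1_A$. Define

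$$F(\xi)=\frac34\sum_{i\in I}\Big(b_\xi(z_i)-\mathbb E_Db_\xi-\frac12\mathbb E_Db_\xi^2\Big).$$

Since $e^{3b/4}\le1+\frac34b+\frac38b^2$ on $[-1,1]$, we have $\mathbb Ee^{F(\xi)}\le1$ for each fixed $\xi$.

Apply Theorem 1 with $\pi=N(0,\tau^2I)$, $\rho=N(\Pi\varphi_R,\tau^2I)$ and $\tau^2=8/(3n)$. The distribution $\rho$ depends only on $R$, and each $z_i$ with $i\in I$ has conditional density $u_R^2$ given $R$. Dividing by $3n/4$ gives

$$\mathbb E\,\mathbb E_{\xi\sim\rho}\mathbb E_D\big[(u_R^2-1)b_\xi-\tfrac12b_\xi^2\big]\le\tfrac14\,\mathbb E\|\Pi\varphi_R\|^2.$$

By (5), the integrand is at least $\frac12\varphi_R^2-\frac32(\varphi_R-\xi)^2$ on $A$. The same bound is trivial outside $A$. Writing $X=\mathbb E\|\varphi_R\|^2$ and $Y=\mathbb E\,\mathrm{dist}^2(\varphi_R,\mathcal F)$, we obtain

$$\tfrac12X-\tfrac32(Y+N\tau^2)\le\tfrac14(X-Y),$$

which is (4).

**Step 3: extracting a feature map.** We show that

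$$\mathbb E_D\|U\|\le520\,T_D(n,\beta^2G). \tag{6}$$

For integers $j\ge0$, consider the level sets

$$E_j=\{1<2^j\|U\|\le2\},\qquad B_j=\{\tfrac12<2^j\|U\|<4\}.$$

The sets $E_j$ partition $\{U\ne0\}$. Let $e_1,\dots,e_{N_j}\in H$ be the orthonormal eigenvectors of $\int_{B_j}U\otimes U\,dD$ with eigenvalue above $224/n$. Let $Q_j$ be the projection onto their orthogonal complement. Taking the trace gives

$$\frac{N_j}n\le\frac1{224}\int_{B_j}\|U\|^2dD.$$

Apply (4) with $A=E_j$ and with $\mathcal F$ spanned by the functions $\langle U,e_l\rangle1_{E_j}$. The approximant $\sum_le_l(R)\langle U,e_l\rangle1_{E_j}$ belongs to $\mathcal F$ for every value of $R$. Therefore

$$\int_{E_j}\|U\|^2dD\le5\int_{E_j}\|Q_jU\|^2dD+\frac1{14}\int_{B_j}\|U\|^2dD.$$

Multiply by $2^j$ and sum over $j$. On $E_j$ we have $2^j\|U\|^2\ge\|U\|$ and $2^j\|Q_jU\|^2\le2\|Q_jU\|$. Everywhere, $\sum_j2^j\|U\|1_{B_j}\le4+2+1=7$. The last term thus contributes at most $\frac12\mathbb E_D\|U\|$, and

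$$\mathbb E_D\|U\|\le20\sum_j\int_{E_j}\|Q_jU\|\,dD. \tag{7}$$

Let $\chi$ equal $1$ on $[1,2]$, vanish outside $(\frac12,4)$, and be linear on the two remaining intervals. Define $\Gamma:H\to\bigoplus_{j\ge0}H$ by

$$\Gamma(\xi)=\big(\chi(2^j\|\xi\|)\,Q_j\xi\big)_{j\ge0}.$$

Each block is $3$-Lipschitz, because $0\le\chi\le1$ and $|(t\chi(t))'|\le3$. At most three blocks are nonzero at any point. Hence $\Gamma$ is $3\sqrt6$-Lipschitz and $\|\Gamma(\xi)\|\le\sqrt3\|\xi\|$. For $a=(a_j)_j$,

$$\mathbb E_D\langle a,\Gamma(U)\rangle^2\le3\sum_j\int_{B_j}\langle Q_ja_j,U\rangle^2dD\le\frac{672}n\|a\|^2.$$

Now $672<26^2$, and $\Gamma(U_\eta)\to\Gamma(U)$ in $L^2(D)$. Together with Step 1, this shows that for small $\eta$ the map $\Gamma(U_\eta)/26$ satisfies (1) with parameters $(n,\beta^2G)$. The sum in (7) is at most $\mathbb E_D\|\Gamma(U)\|$, so (6) follows.

**Step 4: the gap.** Take $n=\lceil m/2\rceil$. Let $L_I,L_J$ be the averages of $f_i=f(W,z_i)$ over $I$ and $J$. The $f_i$ are exchangeable, so

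$$\mathbb E(L_I-L_J)^2=\Big(\frac1{|I|}+\frac1{|J|}\Big)\frac{\mathbb E(f_1-f_2)^2}2\le\frac9{4m}.$$

The sign $\varsigma$ of $L_D^f(W)-L_J$ is a function of $R$, and

$$|L_D^f-L_S^f|\le\varsigma\,(L_D^f-L_I)+2|L_I-L_J|.$$

By Cauchy–Schwarz in $H$ and $\|u_R+1\|_H\le2$,

$$\mathbb E\,\varsigma(L_D^f-L_I)=\mathbb E\,\mathbb E_D\big[\varsigma\,(\tfrac12-f)(u_R^2-1)\big]\le\mathbb E_D\|U\|.$$

Consequently,

$$\mathbb E|L_D^f(W)-L_S^f(W)|\le\mathbb E_D\|U\|+3/\sqrt m. \tag{8}$$

Combining (2), (6) and (8) proves the theorem. ∎

The form of the posterior was used only in Step 1. The remaining steps apply to any learner that is symmetric in its examples and satisfies a smoothness bound such as (3).

### 4.1 Linear models

Theorem 2 is optimal for every input distribution. The worst case is already attained by Bayesian logistic regression on fixed features.

**Theorem 3.** *Let $x$ have any density, and let $y$ be an independent uniform sign. For all $m\ge2$, $\beta\ge1$ and $v>0$, there is a logistic model on finitely many fixed Lipschitz features, with a standard Gaussian prior, such that $\beta^2G\le v$ and its classification error satisfies*

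$$\mathbb E\big[L_D^{\rm err}(W)-L_S^{\rm err}(W)\big]\ge c\,T_D(m,v).$$

*Proof.* Take a nearly optimal map $\Phi$ in Definition 1, truncated to finitely many coordinates. The map $\Psi(x)=\frac12(\Phi(x,1),\Phi(x,-1))$ satisfies (1), and we can ensure $\mathbb E\|\Psi\|\ge T_D(m,v)/2$.

Put $\alpha=1/50$ and use the logit $\alpha\langle w,\Psi(x)\rangle/\beta$, with $w\sim N(0,I)$. Each example multiplies the posterior density by $h(y\langle w,\Psi(x)\rangle)$, where $h(t)=(1+e^{-\alpha t/\beta})^{-\beta}$. This function satisfies

$$0<(\log h)'\le\alpha,\qquad 0\le-(\log h)''\le\alpha^2/4,\qquad (\log h)'\ge\alpha/4\ \text{ on }[0,1].$$

In particular, the Brascamp–Lieb inequality applies to the posterior of any subsample.

*The effect of one example.* Fix such a posterior $q$ and a unit vector $e$, and write $s=\langle e,w\rangle$. Adding $z=(x,y)$ moves the mean of $s$ by

$$\delta(z)=\mathrm{Cov}_q(s,F)/\mathbb E_qF,\qquad F(w)=h(y\langle w,\Psi(x)\rangle).$$

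Since $\|\nabla F\|\le\alpha F$, we have $\mathrm{Var}_qF\le\alpha^2\mathbb E_qF^2$, and so $\mathbb E_qF^2\le2(\mathbb E_qF)^2$.

Every Lipschitz function $F'$ satisfies $|\mathrm{Cov}_q(s,F')|\le\|\nabla F'\|_{L^2(q)}$. By the Riesz theorem, there is a vector field $\zeta$, depending only on $q$ and $e$, with $\mathbb E_q\|\zeta\|^2\le1$ and $\mathrm{Cov}_q(s,F')=\mathbb E_q\langle\zeta,\nabla F'\rangle$. Cauchy–Schwarz now gives $\delta(z)^2\le2\alpha^2\mathbb E_q\langle\zeta,\Psi(x)\rangle^2$. By (1),

$$\delta(z)^2\le2\alpha^2,\qquad\mathbb E_D\,\delta(z)^2\le2\alpha^2/m. \tag{9}$$

Let $q'$ be the posterior of $z_2,\dots,z_m$. Flipping all labels shows that $\mathbb E_{q'}s$ has mean zero. Efron–Stein and (9) give

$$\mathbb E(\mathbb E_{q'}s)^2\le2\alpha^2. \tag{10}$$

*The gradient-norm.* Condition on $z_1$. The bounds (9), (10) and $\mathrm{Var}_{q_S}s\le1$ imply $\mathbb E[\langle e,W\rangle^2\mid z_1]\le1+8\alpha^2\le2$ for every unit vector $e$. We apply this in the direction of each partial derivative of $\Psi$ at $x_1$ and obtain

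$$\beta^2G\le2\alpha^2\,\mathbb E\|\nabla\Psi\|^2\le v.$$

*The marginals of $q'$.* Let $B=\partial_e\sum_{i\ge2}\log h(y_i\langle w,\Psi(x_i)\rangle)$, so that $\partial_e\log q'=B-s$. Integration by parts gives

$$\mathbb E_{q'}(B-s)^2=1-\mathbb E_{q'}\partial_eB,\qquad \mathbb E_{q'}[(B-s)s]=-1.$$

Hence $\mathbb E_{q'}B^2=\mathbb E_{q'}s^2-1-\mathbb E_{q'}\partial_eB$. By (10) and (1), its expectation is at most $2\alpha^2+\alpha^2/4\le3\alpha^2$.

The score of the law of $s$ relative to $N(0,1)$ is $\mathbb E_{q'}[B\mid s]$. By Markov's inequality, with probability at least $1/2$ this law is within total variation $\sqrt6\alpha/2<0.025$ of $N(0,1)$. On that event,

$$q'(s>1)\ge1/8,\qquad q'(s<0)\ge2/5. \tag{11}$$

*The training error.* Condition on $x_1$ and write $\Psi(x_1)=re$, with $e$ a unit vector. If $r=0$, the accuracy on $z_1$ is $1/2$. Otherwise put $a=q'(s>0)$ and $\theta=\frac{\alpha r}4q'(s>1)$.

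The ratio $h(rs)/h(0)$ is at most $1$ for $s<0$, at least $1$ for $s>0$, and at least $1+\alpha r/4$ for $s>1$. Thus, when $y_1=1$,

$$q_S(s>0)\ge\frac{a+\theta}{1+\theta}=a+\frac{\theta(1-a)}{1+\theta}.$$

When $y_1=-1$, monotonicity of $h$ gives $q_S(s<0)\ge1-a$. Averaged over $y_1$, the accuracy on $z_1$ is always at least $1/2$, and it is at least $1/2+cr$ on the event (11). The expected training error is therefore at most $\frac12-\frac c2\mathbb E\|\Psi\|$. The test error is exactly $\frac12$. ∎

On $\mathbb R^d$, the features may be computed by a ReLU net. Cutting off at a large radius, mollifying, and interpolating on a fine triangulation change the quantities in Definition 1 arbitrarily little. The resulting piecewise linear map is a ReLU net (Arora et al., 2018). Theorems 2 and 3 therefore give the equivalence stated in the introduction, even within ReLU nets with a Bayesian last layer.

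### 4.2 Non-linear models and unbounded losses

Deep nets are trained with the unbounded NLL loss and often have small training error. A spectral form of the argument covers both features, with explicit constants.

Say that $D$ has an *$(N,\lambda)$-gap* if some subspace $\mathcal F\subset L^2(D)$ of dimension at most $N$ satisfies

$$\mathrm{dist}^2(\varphi,\mathcal F)\le\lambda^{-1}\,\mathbb E_D\|\nabla_x\varphi\|^2 \tag{12}$$

for all bounded Lipschitz $\varphi$. This holds when the weighted Laplacian of $D$ has at most $N$ eigenvalues, and no other spectrum, below $\lambda$.

**Corollary 1.** *Suppose that $D$ has an $(N,\lambda)$-gap. Then $T_D(m,v)^2\le v/\lambda+N/m$. Moreover, put*

$$\epsilon^2=\frac{5\beta^2G}{4\lambda}+\frac{16N}m.$$

*For every model and every $f$ with values in $[0,1]$,*

$$\Big|\sqrt{\mathbb EL_D^f(W)}-\sqrt{\mathbb EL_S^f(W)}\Big|\le\epsilon,\qquad \mathbb EL_D^\ell(W)\le\mathbb EL_S^\ell(W)+2\epsilon\sqrt{\mathbb EL_D^{\ell^2}(W)}.$$

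*Proof.* Let $\Phi$ satisfy (1). Every unit vector $\psi\in L^2(D)$ has $\|\mathbb E_D\psi\Phi\|^2\le1/m$. The projections of the coordinates of $\Phi$ onto $\mathcal F$ thus have total squared norm at most $N/m$. By (12), the remainders contribute at most $v/\lambda$. Hence $\mathbb E_D\|\Phi\|^2\le v/\lambda+N/m$.

Next take $I=\{1,\dots,m\}$, so that $R=W$. Apply (12) to the coordinates of $U_\eta$ and let $\eta\downarrow0$. Then (4), with $A$ the whole space, gives $\|u-1\|\le\epsilon$ in $L^2(P_W\otimes D)$.

The first inequality is the triangle inequality for $\sqrt f$ and $u\sqrt f$. The second follows from $\ell\le u^2\ell+2|1-u|\ell$ and Cauchy–Schwarz. ∎

When the training error is $O(\epsilon^2)$, the first inequality gives test error $O(\epsilon^2)$.

For Gaussian classes with covariances at most $\sigma^2I$, the Poincaré inequality in each class gives

$$\mathbb EL_D^{\ell^2}(W)\le\mathbb E\,\mathbb E_y\big(\mathbb E_{x|y}\ell(W,x,y)\big)^2+\sigma^2\,\mathbb E\,\mathbb E_D\|\nabla_x\ell(W,z)\|^2.$$

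The NLL bound then depends on the model only through average losses and average gradient-norms.

## 5 Evaluating the bound

### 5.1 Gaussian classes

We start with the data model of Adi et al. (2020).

**Corollary 2.**

*(i) If $x$ given $y$ is Gaussian with covariance $0\prec\Sigma_y\preceq\sigma^2I_d$, then every model and every $f$ with values in $[0,1]$ satisfy*

$$\mathbb E\,|L_D^f(W)-L_S^f(W)|\le C\Big(\beta^2\sigma^2G\,\frac{\log(d+1)}{\log m}+\frac k{\sqrt m}\Big)^{1/2}.$$

*(ii) If $x\sim N(0,I_d)$ and $d\le m\le d^{\sqrt d/3}$, then*

$$T_D(m,v)\ge c\min\big\{1,\sqrt{v\log d/\log m}\big\}.$$

*(iii) If $x\sim N(0,\sigma^2I_d)$, the labels are arbitrary, and all the functions $\ell(w,\cdot,y)$ are $L$-Lipschitz, then (i) holds with $kL^2$ in place of $G$.*

*Proof.* (i) Let $\mathcal F$ consist of the functions that are polynomials of degree at most $r$ in each class. The Hermite expansion gives (12) with $\lambda=(r+1)/\sigma^2$ and $N=k\binom{d+r}r\le k(d+1)^r$. Choose $r=\lfloor\log m/(2\log(d+1))\rfloor$, so that $N\le k\sqrt m$. Now apply Corollary 1 and Theorem 2.

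(ii) Put $r=\lceil2\log m/\log d\rceil\le3\log m/\log d\le\sqrt d$. Multilinear monomials are harmonic, so the spherical harmonics of degree $r$ have dimension $N\ge\binom dr\ge d^{r/2}\ge m$. Let $Y$ be the vector formed by an orthonormal basis of them, divided by $\sqrt N$. On the unit sphere,

$$\|Y\|=1,\qquad\mathbb EYY^\top=I/N,\qquad\mathbb E\|\nabla Y\|^2=r(r+d-2).$$

Set $\Phi(x,y)=a\min\{1,\|x\|/\sqrt d\}\,Y(x/\|x\|)$, with $a^2=\min\{1,v/(2r)\}$. Then

$$\mathbb E\|\nabla\Phi\|^2\le a^2\,\frac{1+r(r+d-2)}d\le2a^2r\le v.$$

Thus (1) holds, and $\mathbb E\|\Phi\|\ge ca$.

(iii) The measure $D$ is dominated by the product of the Gaussian and the counting measure on labels. Hence (12) holds for the subspace in (i) when its right side is integrated against this product. By (3), $\sum_y\|\nabla_xU_\eta(x,y)\|^2\le k\beta^2L^2/4$. Now use (4) and (8). ∎

By (i), a gap of $\varepsilon$ needs at most $(d+1)^{O(\beta^2\sigma^2G/\varepsilon^2)}+O(k^2/\varepsilon^4)$ samples, whatever the architecture. By (ii) and Theorem 3, the order of this exponent is optimal as $d\to\infty$, for $\beta\ge1$, fixed $\beta^2\sigma^2G\ge1$ and fixed small $\varepsilon$.

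Part (i) is also a law of robustness. For large $m$, a Bayes posterior that fits random labels better than chance by a constant must have $\sigma^2G\gtrsim\log m/\log(d+1)$. Adding parameters cannot lower this requirement.

### 5.2 Manifolds and general densities

**Corollary 3.**

*(i) Suppose the class densities on a compact $\kappa$-dimensional manifold lie between two positive constants. Then, with constants depending only on $D$,*

$$T_D(m,v)\asymp\min\Big\{1,\ m^{-1/2}+v^{\frac\kappa{2\kappa+4}}\,m^{-\frac1{\kappa+2}}\Big\}.$$

*(ii) If the class densities on $\mathbb R^d$ are continuous, then $T_D(m,v)\to0$ as $m\to\infty$ for every $v$.*

*Proof.* (i) Weyl's law and the bounds on the densities give a $(kj,\,c_Dj^{2/\kappa})$-gap for every $j\ge1$. The upper bound follows from Corollary 1 with $j=\max\{1,\lceil(vm)^{\kappa/(\kappa+2)}\rceil\}$.

For $vm\le1$, the lower bound is (2). Otherwise take $j=\lceil\min\{m,(vm)^{\kappa/(\kappa+2)}\}\rceil$ disjoint balls with radius of order $j^{-1/\kappa}$. Let the coordinates of $\Phi$ be tent functions of height $a$ on these balls. The second and third quantities in (1) have orders $a^2/j$ and $a^2j^{2/\kappa}$, while $\mathbb E_D\|\Phi\|\asymp a$. We may therefore take $a$ to be a small multiple of $\sqrt{j/m}$.

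(ii) Fix $\delta>0$. In each class, cover all but $\delta$ of the mass by finitely many disjoint closed cubes on which the density is positive. Given $\lambda$, subdivide these into $N$ cubes so small that each has Poincaré constant at most $1/\lambda$ for $D$. Use the argument of Corollary 1 on their union, and $\|\Phi\|\le1$ elsewhere. This gives $T_D(m,v)^2\le\delta+v/\lambda+N/m$. Let $m\to\infty$, then $\lambda\to\infty$, and then $\delta\to0$. ∎

On a manifold, every Bayes posterior with $G=o(m^{2/\kappa})$ thus has a vanishing gap. At $G\asymp m^{2/\kappa}$, Theorem 3 gives one whose gap stays bounded away from zero.

### 5.3 Comparison with KL-based bounds

One might try to derive Corollary 2 by bounding the KL-divergence to a well-chosen prior. The next result rules this out, even for priors that depend on $D$. Its proof is in the Appendix.

**Proposition 1.** *Let $d$ be large, $d\le m\le e^{cd}$, $x\sim N(0,I_d)$, and let $y$ be an independent uniform sign. There is a Bayesian classifier with the NLL loss, $\beta=1$ and $G\le C$ for which the mutual information satisfies $I(W;z_1)\ge1$. Consequently, $\mathbb E\,KL(q_S\|\pi)\ge m$ for every distribution $\pi$ that does not depend on $S$.*

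For this model, bounds containing $KL/m$ or $I(W;z_1)$ remain of constant order. At $m=\lfloor e^{cd}\rfloor$, Corollary 2 bounds the gap of every bounded criterion by $O(\sqrt{\log d/d})$.

## 6 Discussion and Future Work

The average input gradient controls the generalization of a Bayesian posterior without any other measure of complexity. The guarantee is the fragmentation of the data distribution at mass $1/m$, and random labels show that it is optimal for every input density.

The results have three limitations. First, $G$ is an expectation over training sets and posterior draws. It differs from the gradient-norm under the prior studied by Adi et al. (2020), and its value on one sample is not by itself a certificate. Second, optimality is in the worst case over models, so a particular model may generalize much better than its gradient-norm implies. Third, we have not optimized the constants or evaluated the bounds on real data. Natural next problems are to bound $G$ in advance for specific Gaussian-prior architectures, and to prove (3) for approximate samplers.

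## A Appendix

### A.1 Proof of Proposition 1

We build a model that stores about $m/d$ training inputs, each at a cost of order $d$ in both information and squared gradient.

*The model.* Put $r=\lceil128m/d\rceil$, which is at most $m/4$ for large $d$. Under the prior, $w_1,\dots,w_r$ are independent and uniform on the unit sphere. Let $\theta(x)=x/\max\{\|x\|,\sqrt d/2\}$, which is $2/\sqrt d$-Lipschitz. Let $b$ equal $0$ below $0.8$, equal $1$ above $0.9$, and be linear in between. The logit is

$$F_w(x)=-B+2d\sum_{j=1}^rb(\langle w_j,\theta(x)\rangle),$$

where $B$ is so large that $(1+e^{-B+2dr})^m\le2$. The likelihood of $(x,y)$ is $e^{F_w(x)1[y=1]}/(1+e^{F_w(x)})$. Hence $q_S$ is within a factor of $2$ of $\rho^{\otimes r}$, where

$$\rho(d\omega)\propto\exp\Big(2d\sum_{i:y_i=1}b(\langle\omega,\theta(x_i)\rangle)\Big)\,d\omega$$

and $d\omega$ is the uniform probability measure.

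Let $K_i=\{\omega:\langle\omega,\theta(x_i)\rangle\ge0.8\}$, and let $M_i$ count the indices $j$ with $w_j\in K_i$. A cap at level $0.8$ has measure at most $e^{-0.32d}$, and a cap at level $0.9$ has measure at least $e^{-2d}$ (Ball, 1997, Lemmas 2.2 and 2.3).

*A typical sample.* Let $\mathcal E$ be the event that:

- every $\|x_i\|\ge\sqrt d/2$;
- every pair $i\ne i'$ has $\langle\theta(x_i),\theta(x_{i'})\rangle\le1/4$;
- the number $m_+$ of positive labels is at least $m/4$.

Gaussian, spherical and binomial tail bounds give $\mathbb P(\mathcal E^c)\le3m^2e^{-c_1d}$ for a universal $c_1>0$.

On $\mathcal E$ the caps $K_i$ are disjoint, since a common point would force an inner product of at least $0.28$. The positive caps have equal unnormalized $\rho$-mass, at least $1$ each. The rest of the sphere has unnormalized mass at most $1$. So $\rho(K_i)\ge1/(2m_+)$ for positive examples, and $\rho(K_i)\le1/m_+\le4/m$ for all examples.

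*The gradient-norm.* We have $\|\nabla_x\ell(w,z_i)\|\le40\sqrt d\,M_i$. On $\mathcal E$,

$$\mathbb E_{q_S}M_i^2\le2(4r/m+16r^2/m^2)\le C/d.$$

Therefore $G\le C+1600\,dr^2\,\mathbb P(\mathcal E^c)$. This is bounded when the constant in $m\le e^{cd}$ is small enough.

*The information.* On $\mathcal E$, every positive example satisfies

$$q_S(M_i\ge1)\ge\tfrac12\Big(1-\big(1-\tfrac1{2m_+}\big)^r\Big)\ge\frac r{8m_+}.$$

Summing over $i$ and using $\mathbb P(\mathcal E)\ge1/2$ and symmetry gives $\mathbb P(M_1\ge1)\ge r/(16m)\ge8/d$. Under the product of the laws of $W$ and $z_1$, the same event has probability at most $re^{-0.32d}$. The Donsker–Varadhan inequality, applied to $\frac d41[M_1\ge1]$, yields

$$I(W;z_1)\ge2-re^{-0.07d}\ge1.$$

Finally, independence of the examples gives

$$\mathbb E\,KL(q_S\|\pi)\ge I(W;S)\ge\sum_{i=1}^mI(W;z_i)\ge m.\qquad∎$$
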